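\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{tikz}
\usepackage{fullpage}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\wt}{\operatorname{wt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Maximum code sizes for family A and related generalizations\\ of the diamond network over large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $2$-level networks with two intermediate nodes, one of which can forward its whole input, against an adversary who may change $t$ of the symbols leaving the source. For every fixed network of this kind and every fixed $t$ we determine the maximum code size up to a factor $1+o(1)$ as the alphabet size $q$ tends to infinity. It is the Singleton bound divided by an explicit integer. For the networks $A_t$ of family~A the answer is $(1+o(1))\,q^t/(\lfloor t/2\rfloor+1)$. For $A_2$ we find the exact value for every $q\ge 6$ other than $8$, $30$, and $31$.

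\medskip
\noindent
\textbf{Mathematics Subject Classification} 94B65, 05B15
\end{abstract}

\section{Introduction}\label{sec_intro}

If an adversary can reach only some of the edges of a network, then the cut-set bounds of \cite{RK} need not be attained, and the intermediate nodes may have to take part in the decoding. The smallest example is the diamond network \cite{BR}. Beemer, K{\i}l{\i}\c{c}, and Ravagnani \cite{BKR} singled out five families A--E of $2$-level networks and computed the $1$-shot capacities of C and D. Family~E was settled by Hojny, K{\i}l{\i}\c{c}, Kurz, and Ravagnani \cite{HKKR}. For family~B, where a single error occurs, Kurz \cite{Kurz} reduced the design of a network code to a covering problem and derived bounds and exact values for small parameters. He proposed a similar study of family~A, where $t$ errors occur, and asked to which $2$-level networks the approach extends.

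Our aim is to extend it to any number of errors on the networks $\cN_{a,b,s}$ of Figure~\ref{fig_network}, and to show by a construction that the resulting bound is asymptotically best possible. Family~A consists of the networks $A_t=\cN_{t,2t,t}$ with $t$ errors, and family~B of the networks $\cN_s=\cN_{1,s+1,s}$ with one error. For one error the general networks appear in \cite[Section~4]{HKKR}.

\begin{figure}[htp]
\begin{center}
\begin{tikzpicture}[line width=0.9pt]
\node[draw,circle] (S) at (0,0) {$S$};
\node[draw,circle] (V1) at (3,1) {$V_1$};
\node[draw,circle] (V2) at (3,-1) {$V_2$};
\node[draw,circle] (T) at (6,0) {$T$};
\draw[dashed,->] (S) -- node[above] {$a$} (V1);
\draw[dashed,->] (S) -- node[below] {$b$} (V2);
\draw[->] (V1) -- node[above] {$a$} (T);
\draw[->] (V2) -- node[below] {$s$} (T);
\end{tikzpicture}
\caption{The network $\cN_{a,b,s}$. Labels count parallel edges, and only dashed edges can be attacked.}
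\label{fig_network}
\end{center}
\end{figure}

Write $\sigma_t(\cN,q)$ for the maximum size of a code that can be $t$-error corrected on $\cN$ over an alphabet of size $q$. The substantial case is $a\le 2t$ and $\delta:=a+b-s-2t\ge 0$, where the Singleton bound is $q^s$. Our main result, Theorem~\ref{thm_main}, says that for fixed parameters in this range and $q\to\infty$
\begin{equation}\label{eq_main}
  \sigma_t(\cN_{a,b,s},q)=(1+o(1))\,\frac{q^s}{L},
  \qquad\text{where}\quad
  L:=1+\left\lfloor\frac{\min\{a,\,2t-a\}}{2\delta+2}\right\rfloor .
\end{equation}
For all other parameters the Singleton bound is asymptotically attained. In particular,
\[
  \sigma_t(A_t,q)=(1+o(1))\,\frac{q^t}{\lfloor t/2\rfloor+1}
\]
for each fixed $t$. The network $A_1$ is the diamond network, with $\sigma_1(A_1,q)=q-1$ \cite{BR}. For the next member of the family, Theorem~\ref{thm_exact} gives
\[
  \sigma_2(A_2,q)=\left\lfloor\frac{q^2+q-v}{2}\right\rfloor,
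  \qquad\text{where}\quad
  v=\left\lceil\frac{1+\sqrt{8q^2-8q+1}}{4}\,\right\rceil,
\]
for all $q\ge 6$ with $q\notin\{8,30,31\}$.

For $t\ge 2$ the best earlier upper bound that we know is the strict inequality $\sigma_t(A_t,q)<q^t$ of \cite{BKR}, see also \cite[Table~1]{CMRS}. We know of no earlier lower bound of order $q^t$. For family~B and large alphabets, \cite{BKR,HKKR,Kurz} give the lower bound $q^{s-1}$. Here \eqref{eq_main} holds with $L=1$, so no refinement of the upper bounds in \cite{Kurz} can gain a constant factor over $q^s$ for fixed $s$ and large $q$. The formula $(q^s+q)/2-1$ suggested in \cite{BKR}, which Kurz refuted for some small alphabets, therefore fails for every $s\ge2$ and all large $q$.

The closest earlier result is the solution of family~E \cite[Theorem~3.8]{HKKR}, in which the factor $\lfloor t/2\rfloor+1$ already occurs. There the outer code is a repetition code, and a node reports the majority symbol and its multiplicity. We take from that work the idea of reporting a codeword together with a distance. For codes of higher dimension the difficulty is that most inputs of $V_2$ have no clear winner. They are consistent with several codewords, and the terminal has to learn something about all of them.

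After the preliminaries in Section~\ref{sec_prelim}, we show in Section~\ref{sec_structure} that a typical codeword needs $L$ outputs of $V_2$ for itself. In Section~\ref{sec_lower} we construct codes for which $L$ outputs per codeword suffice and the inputs without a clear winner cost almost nothing. The matching upper bounds follow in Section~\ref{sec_upper}, and Section~\ref{sec_conclusion} lists numerical values and open problems.

\section{Preliminaries}\label{sec_prelim}

Let $a,b,s,t$ be positive integers, $n:=a+b$, and $\cA$ an alphabet of size $q\ge2$. Implied constants may depend on $a,b,s,t$. We write $d$ for the Hamming distance, $\wt$ for the Hamming weight, and $d(C)$ for the minimum distance of a code $C$. The first $a$ positions form the set $P_1$ and the last $b$ positions the set $P_2$. Accordingly we split $c\in\cA^n$ as $c=(c_1,c_2)$ and put $C_2:=\{c_2: c\in C\}$. The entry of $c$ in position $j$ is $c(j)$.

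\begin{definition}
The network $\cN_{a,b,s}$ has a source $S$, a terminal $T$, and intermediate nodes $V_1,V_2$. It has $a$ edges from $S$ to $V_1$, $a$ edges from $V_1$ to $T$, $b$ edges from $S$ to $V_2$, and $s$ edges from $V_2$ to $T$. An \emph{outer code} is a non-empty set $C\subseteq\cA^n$. A \emph{network code} $F$ consists of two maps $F_{V_1}\colon\cA^a\to\cA^a$ and $F_{V_2}\colon\cA^b\to\cA^s$.
\end{definition}

\begin{definition}
The pair $(C,F)$ is \emph{$t$-error correcting} if the sets
\[
  \big\{\big(F_{V_1}(z),F_{V_2}(x)\big)\,:\, d\big(c,(z,x)\big)\le t\big\},\qquad c\in C,
\]
are pairwise disjoint. If such an $F$ exists, then $C$ \emph{can be $t$-error corrected}. The maximum size of such a code is $\sigma_t(\cN_{a,b,s},q)$, and its logarithm to the base $q$ is the \emph{$1$-shot capacity}.
\end{definition}

Such a code satisfies $d(C)\ge 2t+1$, so it has only one codeword if $n\le 2t$. For $n>2t$ the generalized network Singleton bound of \cite{RK} gives
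\begin{equation}\label{eq_singleton}
  \sigma_t(\cN_{a,b,s},q)\le q^{\kappa},\qquad \kappa:=\min\big\{n-2t,\ s+\max\{0,a-2t\}\big\}.
\end{equation}
Unless stated otherwise we assume
\begin{equation}\label{eq_range}
  a\le 2t\qquad\text{and}\qquad \delta:=n-s-2t\ge 0 .
\end{equation}
Then $\kappa=s$ and $b-s=2t-a+\delta\ge0$. We put
\[
  i_0:=\max\{0,t-a\}\qquad\text{and}\qquad i_1:=t-\lceil a/2\rceil .
\]
Thus $i_1$ is the largest integer with $a+2i_1\le 2t$. Since $i_1-i_0=\lfloor\min\{a,2t-a\}/2\rfloor$, the number $L$ in \eqref{eq_main} equals $1+\lfloor (i_1-i_0)/(\delta+1)\rfloor$.

We use three known results.
\begin{itemize}
\item The Schwartz--Zippel lemma \cite{Schwartz}: if the variables of a non-zero polynomial of degree $k$ are chosen independently and uniformly from sets of size at least $p$, then it vanishes with probability at most $k/p$.
\item For all large $x$ the interval $[x-x^{0.525},x]$ contains a prime \cite{BHP}.
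\item Four mutually orthogonal Latin squares of order $w$ exist for all $w\ge5$ with $w\notin\{6,10,22\}$. See \cite{CD}, and \cite{Todorov,Abel} for the orders $14$ and $18$. They give a code in $\{1,\dots,w\}^6$ of size $w^2$ and minimum distance $5$, whose first two entries run through all pairs. For $w=10$ there are four such squares with a common hole of order two \cite{Brouwer}. They give a code of size $96$ and minimum distance $5$ whose first two entries run through all pairs outside $\{9,10\}^2$.
\end{itemize}

\section{Structure of network codes for the networks $\cN_{a,b,s}$}\label{sec_structure}

Fix an outer code $C$. We call the elements of $\cA^b$ \emph{words}, and $F_{V_2}(x)$ the \emph{state} of the word $x$.

\begin{definition}
Two words $x,y$, possibly equal, are \emph{in conflict} if there are $z\in\cA^a$ and different codewords $c,c'\in C$ with $d(c,(z,x))\le t$ and $d(c',(z,y))\le t$.
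\end{definition}

Two Hamming balls meet iff the distance of their centers is at most the sum of their radii. So for given $c,c'$ a suitable $z$ exists iff
\begin{equation}\label{eq_conflict}
  d(c_2,x)\le t,\qquad d(c_2',y)\le t,\qquad d(c_1,c_1')+d(c_2,x)+d(c_2',y)\le 2t .
\end{equation}

\begin{lemma}\label{lemma_states}
The code $C$ can be $t$-error corrected iff the words can be assigned to at most $q^s$ states so that words in conflict never have the same state.
\end{lemma}
\begin{proof}
The terminal could apply $F_{V_1}$ itself, so we may take $F_{V_1}$ to be the identity, as in \cite{BKR,Kurz}. Then $(C,F)$ fails to be $t$-error correcting exactly if $F_{V_2}(x)=F_{V_2}(y)$ for some words $x,y$ in conflict.
\end{proof}

\begin{definition}
A word $x$ is \emph{near} the codeword $c$ if $d(x,c_2)\le i_1$. It is \emph{far} if it is near no codeword. A codeword $c$ is \emph{isolated} if $d(c_2,c_2')\ge b-s+2$ for all $c'\in C\setminus\{c\}$.
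\end{definition}

For $\cN_s$ it is shown in \cite{Kurz} that each codeword needs a state of its own. With more errors one state is in general not enough. The following argument is modeled on the one for repetition codes in \cite[Lemma~3.4]{HKKR}.

\begin{lemma}\label{lemma_count}
If $C$ can be $t$-error corrected and has $u$ isolated codewords, then $L\,(|C|-u)+u\le q^s$.
\end{lemma}
\begin{proof}
Take an assignment as in Lemma~\ref{lemma_states}. Say that a state \emph{belongs} to $c$ if it is the state of a word near $c$. Since $a+2i_1\le 2t$, words near different codewords satisfy \eqref{eq_conflict}. Hence each state belongs to at most one codeword. At least one state belongs to each codeword.

Suppose that $c$ is not isolated, and choose $c'\ne c$ with
\[
  \ell:=d(c_2,c_2')\le b-s+1=2t-a+\delta+1 .
\]
From $d(C)\ge 2t+1$ we get $\ell\ge 2t+1-a>i_1$. So for $0\le i\le i_1$ there is a word $x_i$ with $d(c_2,x_i)=i$ and $d(c_2',x_i)=\ell-i$. Let $i\ge i_0$ and $i+\delta+1\le j\le i_1$. Then
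\[
  d(c_2',x_j)\le 2t-a-i\le t
  \qquad\text{and}\qquad
  d(c_1,c_1')+d(c_2,x_i)+d(c_2',x_j)\le 2t ,
\]
so $x_i$ and $x_j$ are in conflict. The words $x_{i_0+k(\delta+1)}$ with $0\le k<L$ therefore have $L$ different states, all belonging to $c$.
\end{proof}

\begin{example}
For $A_2$ we have $L=2$. Let $c=(00,0000)$ and $c'=(11,0111)$ be codewords. The words $0000$ and $0100$ are both near $c$. If $V_1$ forwards $11$, then the terminal must decode to $c$ for the first word and to $c'$ for the second. So $V_2$ must not simply correct the single error in $0100$.
\end{example}

\section{Lower bounds for the maximum code sizes}\label{sec_lower}

We first show that Lemma~\ref{lemma_count} accounts for almost all states that are needed.

\begin{theorem}\label{thm_lower}
For fixed parameters satisfying \eqref{eq_range} we have
\[
  \sigma_t(\cN_{a,b,s},q)\ge \frac{q^s}{L}-O\big(q^{\,s-0.475/s}\big).
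\]
\end{theorem}

\subsection{The outer code}

Let $p$ be a large prime, $Q:=p^s$, and $\K:=\F_Q$. Until the proof of Theorem~\ref{thm_lower} the edges leaving $S$ carry elements of $\K$, and we only count states. For $1\le h\le s$ fix an $h$-dimensional $\F_p$-subspace $M_h$ of $\K$, with $M_1=\F_p$.

We use a linear code whose last $b$ coordinates are defined over $\F_p$, while its first $a$ coordinates are generic over $\K$. The first feature will let $V_2$ give the same state to many far words. The second will let the terminal recover the information that $V_2$ drops.

\begin{lemma}\label{lemma_code}
For every large prime $p$ there is an $s\times n$ matrix $G$ over $\K$, with the columns in $P_2$ lying in $\F_p^s$, such that $G$ and its row space $C$ have the following properties.
\begin{enumerate}
\item[(i)] Any $s$ columns of $G$ are independent. Hence $|C|=Q^s$ and $d(C)=n-s+1=2t+\delta+1$.
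\item[(ii)] If $c,c'\in C$ are different and non-zero, then
\[
  \omega(c,c'):=\sum_{j=1}^n\big(|\{0,c(j),c'(j)\}|-1\big)>2(n-s).
\]
\item[(iii)] Let $1\le h\le s$, and let $R$ be a set of positions with $|R\cap P_1|\ge h$ and $|R|\ge s+h$. If $c\in C$ vanishes on $R\cap P_1$ and has entries in $M_h$ on $R\cap P_2$, then $c=0$.
\end{enumerate}
\end{lemma}

Property (ii) is a higher-order MDS property, which generic codes are known to have \cite{Roth,BGM}. We include a proof because we need it together with (iii).

\begin{proof}
Choose the columns $g_j$ independently and uniformly, from $\K^s$ for $j\in P_1$ and from $\F_p^s$ for $j\in P_2$. By the Schwartz--Zippel lemma, (i) fails with probability $O(1/p)$.

Suppose that (i) holds and (ii) fails for $c=mG$ and $c'=m'G$. Let $I_0$ be the set of positions where $c(j)=c'(j)=0$. Among the other positions, let $I_1$, $I_2$, and $I_3$ be those where $c(j)=0$, $c'(j)=0$, and $c(j)=c'(j)$, respectively. These four sets are disjoint, and
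\[
  2|I_0|+|I_1|+|I_2|+|I_3|=2n-\omega(c,c')\ge 2s .
\]
By (i) we have $|I_0|+|I_k|<s$ for $k=1,2,3$. Put $r:=s-|I_0|$ and shrink $I_1,I_2,I_3$ until their sizes sum to $2r$. Then $(m,m')$ is a non-zero solution of the $2s$ linear equations
\[
  mg_j=0\ \ (j\in I_0\cup I_1),\qquad m'g_j=0\ \ (j\in I_0\cup I_2),\qquad (m-m')g_j=0\ \ (j\in I_3).
\]

We claim that the determinant of this system is a non-zero polynomial in the entries of $G$. Take different unit vectors as the columns in $I_0$. Partition the other $r$ unit vectors into three classes of sizes $r-|I_k|$, $k=1,2,3$. As the columns in $I_k$ take the $|I_k|$ vectors in the two classes other than the $k$th. For each coordinate $l$ the system now contains two of the equations $m(l)=0$, $m'(l)=0$, and $m(l)=m'(l)$. So it has only the zero solution, which proves the claim. There are $O(1)$ choices for the four sets, so the probability that (i) holds and (ii) fails is $O(1/p)$.

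For (iii) fix $h$ and $R$. Condition on the columns in $P_2$, where we may assume that any $s$ of them are independent. Now put $r:=\min\{|R\cap P_2|,s\}$. The assumptions on $R$ give $|R\cap P_1|\ge h+s-r$. The vectors $m\in\K^s$ for which $mG$ has entries in $M_h$ on $R\cap P_2$ form an $\F_p$-space of size at most
\[
  p^{hr}Q^{s-r}\le Q^{h+s-r}\le Q^{|R\cap P_1|}.
\]
For each such $m\neq0$, the codeword $mG$ vanishes on $R\cap P_1$ with probability $Q^{-|R\cap P_1|}$. This event is the same for all $p-1$ non-zero $\F_p$-multiples of $m$. So (iii) fails for $h$ and $R$ with probability at most $1/(p-1)$. The total failure probability is $O(1/p)$.
\end{proof}

\subsection{The network code}

Let $C$ be as in Lemma~\ref{lemma_code}. Near and far words will use disjoint sets of states.

\begin{lemma}\label{lemma_near}
The words near a given codeword can be assigned to $L$ states without conflicts inside a state.
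\end{lemma}
\begin{proof}
By linearity we may assume that the codeword is $0$. To a word of weight $i\le i_1$ we assign the state
\[
  \left\lfloor\frac{\max\{i,i_0\}-i_0}{\delta+1}\right\rfloor\in\{0,\dots,L-1\}.
\]
Suppose that $x$ and $y$, of weights $i$ and $j$, have the same state and are in conflict via $z$, $c$, and $c'$.

If $c=0$, then $\wt(z)\le\min\{a,t-i\}=t-\max\{i,i_0\}$. Since the states agree, $j\le\max\{i,i_0\}+\delta$. Thus $\wt(c')\le \wt(z)+j+t\le 2t+\delta$, contrary to (i). The case $c'=0$ is symmetric.

So let $c,c'\ne0$. The positions in $P_1$ contribute at most $a+d(c_1,c_1')$ to $\omega(c,c')$. Those in $P_2$ contribute at most
\[
  \wt(c_2)+\wt(c_2')\le i+j+d(c_2,x)+d(c_2',y).
\]
With \eqref{eq_conflict} we get $\omega(c,c')\le a+2i_1+2t\le 4t\le 2(n-s)$, contrary to (ii).
\end{proof}

\begin{lemma}\label{lemma_far}
The far words can be assigned to $O\big(p^{s^2-1}\log p\big)$ states without conflicts inside a state.
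\end{lemma}
\begin{proof}
For a set $J$ of positions, $\K^J$ denotes the space of vectors supported in $J$, of length $b$ or $n$ as appropriate. The state of a far word $x$ consists of a pattern, a separator, and a label.

\medskip\noindent
\emph{The pattern.} This is the family of possible error locations
\[
  \Pi(x):=\{J\subseteq P_2\,:\,x\in C_2+\K^J\}.
\]
There are $O(1)$ patterns. Let $i$ be the smallest size of a member of $\Pi(x)$, which is the distance from $x$ to $C_2$. By (i) any $s$ entries of $x$ can be matched by a codeword, so $i\le b-s$. Since $x$ is far we have $i>i_1$, that is,
\[
  D:=a-2(t-i)\ge 1 .
\]
Both $i$ and $D$ depend only on the pattern.

\medskip\noindent
\emph{The separator.} For a set $E$ of $t$ positions put $E_2:=E\cap P_2$ and
\[
  Z_E(x):=\{z\in\K^a\,:\,(z,x)\in C+\K^E\}.
\]
This is a coset of the subspace $Z_E(0)$ if $E_2\in\Pi(x)$, and it is empty otherwise. Call an ordered pair $(E,E')$ of such sets \emph{split} for $x$ if $E_2,E_2'\in\Pi(x)$ but $E_2\cap E_2'\notin\Pi(x)$.

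For a split pair, $Z_E(x)$ and $Z_{E'}(x)$ are disjoint. Indeed, suppose that $(z,x)=c+e=c'+e'$ with $c,c'\in C$, $e\in\K^E$, and $e'\in\K^{E'}$. Then $c=c'$ because $d(C)>2t$. So $e=e'$ is supported in $E\cap E'$, which gives $E_2\cap E_2'\in\Pi(x)$. Being disjoint cosets of $Z_E(0)$ and $Z_{E'}(0)$, the two sets lie in different cosets of $U_{E,E'}:=Z_E(0)+Z_{E'}(0)$.

A \emph{separator} is a family of maps $\varphi_{E,E'}\colon\K^a\to\{0,1\}$, one for each ordered pair, such that $\varphi_{E,E'}$ is constant on the cosets of $U_{E,E'}$. It \emph{fits} $x$ if for every pair that is split for $x$ the map $\varphi_{E,E'}$ is $0$ on $Z_E(x)$ and $1$ on $Z_{E'}(x)$.

As with completely separating systems, cf.\ \cite{Spencer}, logarithmically many separators suffice. A uniformly random one fits $x$ with probability at least $\varepsilon:=4^{-\binom{n}{t}^2}$, and $Q^b(1-\varepsilon)^k<1$ for some $k=O(\log p)$. So there is a list of $O(\log p)$ separators that contains a fitting one for every far word. The separator of $x$ is the first one in the list that fits $x$.

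\medskip\noindent
\emph{The label.} There are two cases. The sets $J_0,J_1$ below are chosen depending on the pattern only.

\emph{Case 1: $\delta\ge1$, or the pattern has no two disjoint members of size $i$.} Choose a member $J_0$ of size $i$, and choose $\hat x\in C_2$ with $x-\hat x\in\K^{J_0}$. The label of $x$ is the coset $\hat x+\F_p^b$. Since $C_2$ has a basis in $\F_p^b$, we have $|C_2\cap\F_p^b|\ge p^s$. So the pattern has at most $p^{s^2-s}$ labels.

\emph{Case 2: $\delta=0$, and the pattern has disjoint members $J_0,J_1$ of size $i$.} Here $b-s=2t-a$, so $D=2i-(b-s)\le i$. All words with this pattern lie in
\[
  W:=\big(C_2+\K^{J_0}\big)\cap\big(C_2+\K^{J_1}\big).
\]
By (i), both spaces on the right have dimension $s+i$ because $i\le b-s$, and their sum is $\K^b$ because $2i>b-s$. Hence $\dim W=2(s+i)-b=s+D$. Put $h:=\min\{D,s\}$. The label of $x$ is the coset $x+M_h^b$.

The space $W$ is defined by linear equations over $\F_p$, so it has a basis in $\F_p^b$. Combinations of this basis with coefficients in $M_h$ show that $|W\cap M_h^b|\ge p^{h(s+D)}$. So the pattern has at most $p^{(s-h)(s+D)}$ labels. The exponent is $0$ if $D\ge s$, and $s^2-D^2$ otherwise.

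In both cases there are at most $p^{s^2-1}$ labels, which gives the stated number of states.

\medskip\noindent
\emph{Absence of conflicts.} Let $x,y$ be far words with the same pattern $\Pi$, the same separator, and the same label. Suppose that
\[
  (z,x)\in c+\K^E\qquad\text{and}\qquad (z,y)\in c'+\K^{E'},
\]
where $c,c'\in C$ and $|E|=|E'|=t$. We have to show that $c=c'$.

We have $E_2,E_2'\in\Pi$ and $z\in Z_E(x)\cap Z_{E'}(y)$. If $(E,E')$ were split, then the common separator would give both $\varphi_{E,E'}(z)=0$ and $\varphi_{E,E'}(z)=1$. Hence $J:=E_2\cap E_2'\in\Pi$, and in particular $|J|\ge i$. Each of $E,E'$ has at most $t-i$ positions in $P_1$. So
\begin{equation}\label{eq_sizes}
  |P_1\setminus(E\cup E')|\ge D\qquad\text{and}\qquad |E\cup E'|\le 2t-|J| .
\end{equation}
Outside $E\cup E'$ the codeword $c-c'$ agrees with $(0,x-y)$.

In Case~1 let $R$ be the complement of $E\cup E'\cup J_0$. Equality of the labels gives $x-y\in\F_p^b+\K^{J_0}$. So $c-c'$ vanishes on $R\cap P_1$ and has entries in $M_1$ on $R\cap P_2$. By \eqref{eq_sizes} we have $|R\cap P_1|\ge1$ and
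\[
  |R|\ge n-2t+|J|-|J_0\setminus J|=s+\delta+(|J|-i)+|J\cap J_0| .
\]
The last three terms are non-negative, and in Case~1 they are not all zero. So (iii) with $h=1$ gives $c=c'$.

In Case~2 let $R$ be the complement of $E\cup E'$. Now $x-y\in M_h^b$, so $c-c'$ vanishes on $R\cap P_1$ and has entries in $M_h$ on $R\cap P_2$. By \eqref{eq_sizes} we have $|R\cap P_1|\ge D\ge h$ and $|R|\ge s+i\ge s+h$. Again (iii) gives $c=c'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
By Lemmas~\ref{lemma_near} and~\ref{lemma_far}, the code $C$ of size $p^{s^2}$ needs at most
\begin{equation}\label{eq_total}
  L\,p^{s^2}\left(1+O\!\left(\frac{\log p}{p}\right)\right)
\end{equation}
states. Let $q$ be large and $X:=(q^s/L)^{1/s^2}$. Choose a prime $p$ with $X-2X^{0.525}\le p\le X-X^{1/2}$. Then \eqref{eq_total} is at most $q^s(1-X^{-1/2})(1+O(X^{-1}\log X))\le q^s$.

Since $Q\le X^s\le q$, we may regard $\K$ as a subset of $\cA$. Both intermediate nodes first replace every symbol outside $\K$ by $0$, which does not increase the distance to the codeword that was sent. Then $V_1$ forwards its input and $V_2$ sends the state. So $C$ can be $t$-error corrected over $\cA$. Its size is $p^{s^2}=(q^s/L)(1-O(X^{-0.475}))$, and $X$ has order $q^{1/s}$.
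\end{proof}

\subsection{A construction for $A_2$}

For $A_2$ we have $a=s=t=2$, $b=4$, and $i_1=1$. To reach the exact value we add isolated codewords, which need only one state each. If no state is left for the far words, they share states with near words.

\begin{lemma}\label{lemma_A2}
Let $1\le w\le q$ and $N:=\lfloor (q^2-q+w)/2\rfloor$. Let $C'\subseteq\{1,\dots,w\}^6$ be a code with $|C'|=N$ and $d(C')\ge5$. If $w$ is even, assume also that each element of $\{1,\dots,7\}^2$ equals $c_1$ for some $c\in C'$. Then $\sigma_2(A_2,q)\ge\lfloor(q^2+q-w)/2\rfloor$.
\end{lemma}
\begin{proof}
Let $\cA=\{1,\dots,q\}$, and let $C$ consist of $C'$ and the constant vectors $(k,\dots,k)$ with $w<k\le q$. Then $|C|=N+q-w$ is the claimed number. We have $d(C)\ge5$, so different codewords satisfy $c_1\ne c_1'$ and $d(c_2,c_2')\ge3$. The added codewords are isolated.

Each added codeword $c$ gets one state, for all words near $c$. Each $c\in C'$ gets a first state for the word $c_2$. For the words in any of these states, $c_2$ is the only element of $C_2$ within distance $2$, so there is no conflict. Each $c\in C'$ also gets a second state, for the words at distance $1$ from $c_2$. Every such word $x$ has the following property:
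\begin{itemize}
\item[$(*)$] $x\neq c_2$, and each $c'\in C\setminus\{c\}$ with $d(x,c_2')\le2$ satisfies $d(x,c_2')=2$ and $d(c_1,c_1')=2$.
\end{itemize}
Indeed, $3\le d(c_2,c_2')\le 1+d(x,c_2')\le3$, and $d(c,c')\ge5$.

Words with property $(*)$ for the same $c$ are never in conflict. If one of the two codewords in \eqref{eq_conflict} is $c$, then the sum in \eqref{eq_conflict} is at least $2+1+2$. Otherwise it is at least $1+2+2$.

So far we have used $2N+q-w$ states. If $w$ is odd, this number is $q^2-1$, and we give the last state to all far words. For two far words the sum in \eqref{eq_conflict} is again at least $1+2+2$.

If $w$ is even, all $q^2$ states are in use. Let $x$ be a far word. For each pair of positions in $P_2$ at most one codeword agrees with $x$ there. So at most six codewords $c'$ satisfy $d(x,c_2')\le2$. By assumption there is a $c\in C'$ such that $c_1$ differs in both positions from each of these $c_1'$. Then $x$ has property $(*)$ for $c$, and we assign it to the second state of $c$.

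In both cases Lemma~\ref{lemma_states} applies.
\end{proof}

\section{Upper bounds and exact values for the maximum code sizes}\label{sec_upper}

It remains to bound the number of isolated codewords in Lemma~\ref{lemma_count}. In the next theorem we do not assume \eqref{eq_range}.

\begin{theorem}\label{thm_main}
Fix positive integers $a,b,s,t$ with $a+b>2t$. If $a\le2t$ and $\delta=a+b-s-2t\ge0$, then, with $L$ as in \eqref{eq_main},
\[
  \frac{q^s}{L}-O\big(q^{\,s-0.475/s}\big)\ \le\ \sigma_t(\cN_{a,b,s},q)\ \le\ \frac{q^s+(L-1)q^{s-1}}{L}.
\]
The upper bound holds for every $q\ge2$. For all other parameters $\sigma_t(\cN_{a,b,s},q)=(1-o(1))\,q^\kappa$ as $q\to\infty$, with $\kappa$ as in \eqref{eq_singleton}.
\end{theorem}
\begin{proof}
First assume \eqref{eq_range}. The lower bound is Theorem~\ref{thm_lower}. Two isolated codewords cannot agree on the first $s-1$ positions of $P_2$. So $u\le q^{s-1}$, and Lemma~\ref{lemma_count} gives the upper bound.

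For the other parameters the upper bound is \eqref{eq_singleton}. If $a\le2t$ and $\delta<0$, then $\kappa=n-2t<s$, and \eqref{eq_range} holds with $\kappa$ in place of $s$. We use the construction for these parameters with the largest prime $p\le q^{1/\kappa}$. It has $(1-o(1))q^\kappa$ codewords. By \eqref{eq_total} it needs $O(q^\kappa)$ states, which is at most $q^s$ for large $q$.

If $a>2t$, then the intermediate nodes can forward $a+\min\{b,s\}=\kappa+2t$ symbols. On these positions we use a Reed--Solomon code of dimension $\kappa$ over the largest prime field with at most $q$ elements.
\end{proof}

For $A_2$ each isolated codeword saves a state, but its symbols in $P_2$ are lost to all other codewords. Balancing these two effects gives the exact value.

\begin{theorem}\label{thm_exact}
Let $q\ge2$, and let $v$ be the smallest positive integer with $2v^2-v\ge q^2-q$. Then
\[
  \sigma_2(A_2,q)\le\left\lfloor\frac{q^2+q-v}{2}\right\rfloor .
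\]
Equality holds for all $q\ge6$ with $q\notin\{8,30,31\}$. For these three values the two sides differ by at most one.
\end{theorem}
\begin{proof}
Let $C$ be a code that can be $2$-error corrected and has $u$ isolated codewords. Put $w:=q-u\ge0$. Lemma~\ref{lemma_count} gives $2|C|\le q^2+q-w$, which is enough if $w\ge v$.

Now let $w\le v-1$. In each position of $P_2$ the non-isolated codewords avoid the $u$ different symbols of the isolated ones. Any two positions determine a codeword, so $|C|\le u+w^2=q+w^2-w$. The function $w^2-w$ is non-decreasing on the non-negative integers, and $2(v-1)^2-(v-1)\le q^2-q-1$ by the choice of $v$. Hence
\[
  2|C|\le 2q+2(v-1)^2-2(v-1)\le q^2+q-v .
\]

For the lower bound let $q\ge6$, so that $5\le v\le q$. We apply Lemma~\ref{lemma_A2} with $w=v$. The choice of $v$ gives $N\le v^2$. Moreover, $v=6$ iff $q=8$, $v=10$ iff $q\in\{13,14\}$, and $v=22$ iff $q\in\{30,31\}$.

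If $v\notin\{6,10,22\}$, we take $N$ codewords from the code given by four mutually orthogonal Latin squares of order $v$. If such a $v$ is even, then $v\ge8$, $q\ge11$, and $N\ge59$. So we can include the $49$ codewords with $c_1\in\{1,\dots,7\}^2$. For $v=10$ we have $N\in\{83,96\}$, and we choose $C'$ in the same way from the code of size $96$ in Section~\ref{sec_prelim}.

For $q\in\{8,30,31\}$ we use the odd order $w=v+1\in\{7,23\}$ instead, which loses one codeword.
\end{proof}

\section{Conclusion}\label{sec_conclusion}

We have extended the counting of states from \cite{Kurz} to any number of errors on the networks $\cN_{a,b,s}$. For fixed parameters satisfying \eqref{eq_range} and large alphabets, the states that belong to single codewords determine the leading term of the maximum code size. The covering problem for the remaining words affects only lower-order terms. Several forwarding nodes can be merged into one, so Theorem~\ref{thm_main} also applies when $V_1$ is replaced by several nodes that each have at least as many outgoing as incoming edges. Table~\ref{table_A2} lists the first values given by Theorem~\ref{thm_exact}.

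\begin{table}[htp]
\begin{center}
\begin{tabular}{lrrrrrrrrrrr}
\hline
$q$ & 6 & 7 & 8 & 9 & 10 & 11 & 12 & 13 & 14 & 15 & 16\\
$v$ & 5 & 5 & 6 & 7 & 7 & 8 & 9 & 10 & 10 & 11 & 12\\
$\sigma_2(A_2,q)$ & 18 & 25 & 32--33 & 41 & 51 & 62 & 73 & 86 & 100 & 114 & 130\\
\hline
\end{tabular}
\caption{Maximum code sizes for the network $A_2$.}
\label{table_A2}
\end{center}
\end{table}

For $t\ge3$ our lower bound for $A_t$ is only asymptotic, and the constant in Lemma~\ref{lemma_far} is too large for it to be useful for small alphabets. We leave open whether $\sigma_t(A_t,q)=q^t/(\lfloor t/2\rfloor+1)+O(q^{t-1})$ for every fixed $t$, as is the case for $t\le2$. It would also be interesting to settle the three values $q=8,30,31$ in Theorem~\ref{thm_exact}.

\end{document}
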